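\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dtr}{\mathrm{D}_{\mathrm{tr}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\coh}{\operatorname{coh}}
\newcommand{\Spec}{\mathrm{Spec}}

\title{The sharp sample complexity of quantum state tomography\\ in trace distance}
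\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $1+O(\sqrt{\eps\log(1/\eps)})$, the number of copies needed to learn a rank-$r$ state on $\C^d$ to trace distance $\eps$ with failure probability $\delta\le 1/2$. The error term is uniform in $d$, $r$ and $\delta$. The answer is $q^2/\eps^2$, where $q$ is the largest $(1-\delta)$-quantile of half the trace norm in an explicit family of Gaussian matrices. This sharpens the $\Omega(rd/\eps^2)$ bound of Scharnhorst, Spilecki, and Wright to its optimal leading constant, and it comes with an exponential strong converse. For fixed $\delta$, the complexity is $(1+o(1))rd/\eps^2$ when $r=o(d)$. When $r/d$ tends to a positive limit, we give a variational formula for the constant and show that it stops growing once $r\ge\frac{\sqrt3}{2}d$. The lower bound rests on a version of Anderson's inequality for Gaussian measures weighted by holomorphic polynomials.
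\end{abstract}

\tableofcontents

\section{Introduction}

In quantum state tomography, an algorithm measures $n$ copies of an unknown state $\rho\in\C^{d\times d}$ of rank at most $r$ and returns an estimate $\widehat{\bm\rho}$. Arbitrary joint measurements are allowed. Let $n^*(d,r,\eps,\delta)$ be the least $n$ for which some algorithm achieves
\[
\Pr[\dtr(\rho,\widehat{\bm\rho})>\eps]\le\delta\qquad\text{for every such }\rho,
\]
where $\dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

The order of magnitude of $n^*$ is known. For constant $\delta$, O'Donnell and Wright~\cite{OW16} proved $n^*=O(rd/\eps^2)$, and Haah et al.~\cite{HHJ16} matched this up to a logarithm. Scharnhorst, Spilecki, and Wright~\cite{SSW25} removed the logarithm and obtained $n^*=\Omega(rd/\eps^2)$. Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW25} then found the dependence on $\delta$, which gives $n^*=\Theta((rd+\log(1/\delta))/\eps^2)$. More recently, the complexity under measurements on boundedly many copies at a time has also been determined up to constant factors~\cite{KLMR26,NZ26}.

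Sharper results are available in special settings. Hayashi~\cite{Hay98} found the optimal measurement for pure states. Local asymptotic normality gives exact constants for locally quadratic losses when $d$ is fixed, the nonzero eigenvalues are separated, and $n\to\infty$~\cite{GJK08,KG09,LN21}. The optimal large deviation exponent of covariant algorithms in fixed dimension is known as well~\cite{GMPW26}. These results do not give the leading constant of $n^*$. Beyond qubits and pure states, trace distance is not a function of a quadratic form, even locally. Moreover, in the regime of interest $n$ is only a large multiple of the number of parameters.

We find this constant for all $d$, $r$ and $\delta$ simultaneously. It is expressed through the following random matrix. Let $\Spec_r$ be the set of probability vectors $\alpha_1\ge\dots\ge\alpha_d\ge0$ with $\alpha_i=0$ for $i>r$.

\begin{definition}[The noise matrix]\label{def:noise}
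For $\alpha\in\Spec_r$, let $\bm G_\alpha$ be the following centered Gaussian Hermitian matrix. Its entries below the diagonal are independent circular complex Gaussians with
\[
\E|(\bm G_\alpha)_{ij}|^2=\max(\alpha_i,\alpha_j).
\]
Its diagonal is independent of these and has covariance $\diag(\alpha)-\alpha\alpha^{\mathsf T}$. Put $\bm X_\alpha=\frac12\|\bm G_\alpha\|_1$ and
\[
S(t)=\sup_{\alpha\in\Spec_r}\Pr[\bm X_\alpha>t],\qquad
q(d,r,\delta)=\inf\{t:S(t)\le\delta\},\qquad
\Gamma(d,r)=\max_{\alpha\in\Spec_r}\E\bm X_\alpha .
\]
\end{definition}

\begin{theorem}[Sharp sample complexity]\label{thm:main}
There are absolute constants $C,\eps_0>0$ such that for all $d\ge2$, $1\le r\le d$, $0<\delta\le1/2$ and $0<\eps\le\eps_0$,
\[
\left|\frac{n^*(d,r,\eps,\delta)}{q(d,r,\delta)^2/\eps^2}-1\right|\le C\sqrt{\eps\ln(1/\eps)} .
\]
The lower bound allows any matrix as output. The upper bound is attained by an algorithm whose output is a state of rank at most $r$.
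\end{theorem}

We will see that $rd/12\le\Gamma^2\le rd$ and $\Gamma-1\le q\le\Gamma+\sqrt{\ln(1/\delta)}$. In particular, Theorem~\ref{thm:main} contains the main theorem of~\cite{SSW25}. For large $rd$, the success probability jumps from nearly $0$ to nearly $1$ at $\Gamma^2/\eps^2$ copies.

\begin{theorem}[Threshold and strong converse]\label{thm:threshold}
There is an absolute constant $c_0>0$ such that the following hold for all $d\ge 2$, $1\le r\le d$, $0<\eta<1$ and $0<\eps\le c_0\eta^2$.
\begin{enumerate}
\item[(i)] If $n\le(1-\eta)\Gamma^2/\eps^2$, then every algorithm has an input on which it reaches error $\eps$ with probability at most $2e^{-c_0\eta^2rd}$.
\item[(ii)] If $n\ge(1+\eta)\Gamma^2/\eps^2$, then some algorithm reaches error $\eps$ on every input with probability at least $1-3e^{-c_0\eta^2rd}$.
\end{enumerate}
In addition, for $n\ge81rd$ the minimax expected trace distance is $\Gamma/\sqrt n+O((rd/n)^{3/4})$.
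\end{theorem}

\subsection{The leading constant}

Our last result evaluates $\Gamma$ in high dimension. A \emph{profile} is a nonincreasing step function $a:[0,1]\to[0,\infty)$ with $\int a\le1$. It represents the spectrum $\alpha_i\approx a(i/d)/d$. For $y>0$ and a positive step function $v$ on $[0,1]$, set
\[
J_a(v,y)=\iint\max(a(x),a(x'))\,v(x)v(x')\dd x\dd x'+2\int\big(yv(x)-1-\ln(yv(x))\big)\dd x,
\]
and define
\begin{equation}\label{eq:psi}
\Psi(a)=\frac1{2\pi}\int_0^\infty\min_vJ_a(v,y)\dd y,\qquad
c(p)=\sup\{\Psi(a)^2: a\text{ is a profile vanishing on }(p,1]\}.
\end{equation}

\begin{theorem}[The value of the constant]\label{thm:constant}\leavevmode
\begin{enumerate}
\item[(i)] For all $d$ and $r$, we have $(1-r/d)^2\,rd\le\Gamma^2\le rd$.
\item[(ii)] If $d\to\infty$ and $r/d\to p\in(0,1]$, then $\Gamma^2/d^2\to c(p)$.
\item[(iii)] For $p\ge1/2$, we have $1/4\le c(p)\le5/16$.
\item[(iv)] For $p\ge\sqrt3/2$, we have $c(p)=c(1)$.
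\end{enumerate}
\end{theorem}

Fix $\delta$, let $d\to\infty$, and let $\eps\to0$ arbitrarily slowly. Then
\[
n^*\sim \frac{rd}{\eps^2}\quad\text{if }r=o(d),\qquad\qquad n^*\sim c(p)\,\frac{d^2}{\eps^2}\quad\text{if }r/d\to p>0 .
\]
By (iv), a promise that the rank is at most $0.87d$ saves no copies to leading order, although it removes a constant fraction of the parameters. By (iii), the uniform spectrum is not the hardest one: its noise matrix obeys the semicircle law, which gives only $16/(9\pi^2)\approx0.18$. We do not have a closed form for $c(1)$, and we do not determine the exact constant when $\eps$ stays bounded away from zero.

\subsection{Proof outline: the lower bound}

The proof in~\cite{SSW25} bounds moments of the affinity for projector states, and then passes from Bures distance to trace distance by a reduction. Both steps lose constant factors. We instead study the posterior distribution of the state after one measurement outcome.

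\paragraph{Step 1: a holomorphic posterior.}
Write states near $\diag(\alpha)$ as $TT^\dagger/\tr(TT^\dagger)$, where $T$ is lower triangular. Up to normalization, the probability of any outcome is a sum of terms $|f(T)|^2$ with $f$ a holomorphic polynomial. We choose a prior that cancels the normalization. After rescaling, every posterior is then a mixture of measures proportional to $|f|^2\dd\gamma$, where $\gamma$ is the standard complex Gaussian measure.

\paragraph{Step 2: such posteriors cannot concentrate.}
We must bound the posterior mass of a trace norm ball. For pure states the ball is Euclidean to first order, and this is easy. If $f$ is homogeneous of degree $\ell$ on $\C^m$, then $|z|^2$ has the Gamma distribution of shape $m+\ell$ under $|f|^2\dd\gamma$, so constant $f$ is best.

For mixed states the ball is not even invariant under $z\mapsto e^{\ii\theta}z$. It does have a weaker symmetry. Conjugation by $\diag(e^{\ii\theta},e^{2\ii\theta},\dots)$ rotates the $(i,j)$ entry at speed $i-j$, and below the diagonal all these speeds are positive. We prove that constant $f$ is best for every convex set with a symmetry of this kind (Proposition~\ref{prop:anderson}).

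The closest result we know is the correlation inequality of Barthe and Cordero-Erausquin~\cite{BC22} for plurisubharmonic functions, which suggested this step. It assumes equal speeds and bounds expectations of convex functions, whereas we need unequal speeds and probabilities of convex sets. Harg\'e's inequality~\cite{Har04} is a real analogue. Our proof uses H\"ormander's $L^2$ method~\cite{Hor65}, together with the idea from~\cite{CFM04} that symmetry improves a Poincar\'e constant.

\subsection{Proof outline: the upper bound}

Following~\cite{PSTW25}, we start with the random purification channel of Tang, Wright, and Zhandry~\cite{TWZ25}. We then estimate the purification roughly, and use the rough estimate to select a measurement that is optimal nearby. Zhou~\cite{Zho26} used this two-stage scheme to attain the Holevo bound asymptotically. The noise $\bm G_\alpha$ itself is the noise of heterodyne detection in the limit models of~\cite{KG09,LN21}.

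Our task is to obtain an error bound that is uniform in the dimension and the spectrum. We do so by purifying a Poisson number of copies, which produces exactly a coherent state. Both stages then have exactly Gaussian outcomes, and the error is $\bm G_\beta/\sqrt n$, for some spectrum $\beta$, up to explicit smaller terms.

\section{Preliminaries}

We use the following conventions.
\begin{itemize}
\item Random variables are in boldface, and $\ii=\sqrt{-1}$. We write $|M|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix.
\item The measure $\gamma$ on $\C^m$ has density $\pi^{-m}e^{-|z|^2}$. A \emph{polynomial} on $\C^m$ is always holomorphic.
\item We write $\bm Y\preceq\bm Y'$ if $\Pr[\bm Y>t]\le\Pr[\bm Y'>t]$ for every $t$.
\item The variable $\bm T_m$ is a sum of $m$ independent exponential variables of mean one. Since $\E e^{\bm T_m/2}=2^m$, we have $\Pr[\bm T_m>t]\le2^me^{-t/2}$.
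\end{itemize}

\subsection{Gaussian inequalities}

Besides Gaussian concentration for Lipschitz functions, we use two classical results.

\begin{theorem}\label{thm:classical}
Let $\bm G$ be a centered Gaussian vector, let $K$ be a closed convex set with $K=-K$, and let $\bm g$ be a standard real Gaussian.
\begin{enumerate}
\item[(i)] (Anderson's inequality~\cite{And55}.) For every vector $b$, $\Pr[\bm G+b\in K]\le\Pr[\bm G\in K]$.
\item[(ii)] (The S-inequality~\cite{LO99}.) If $\Pr[\bm G\in K]=\Pr[|\bm g|\le s]$, then $\Pr[\bm G\in\lambda K]\ge\Pr[|\bm g|\le\lambda s]$ for all $\lambda\ge1$.
\end{enumerate}
\end{theorem}

\subsection{Triangular coordinates}\label{sec:coords}

Fix $\alpha\in\Spec_r$. Let $A_\alpha\in\C^{d\times r}$ have diagonal entries $\sqrt{\alpha_1},\dots,\sqrt{\alpha_r}$ and zeros elsewhere, and let $D_\alpha=A_\alpha A_\alpha^\dagger=\diag(\alpha)$. Define
\[
\mathcal H_\alpha=\{\Delta\in\C^{d\times r}:\Delta_{ij}=0\text{ for }i<j,\ \tr(A_\alpha^\dagger\Delta)=0\},\qquad
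L_\alpha(\Delta)=\Delta A_\alpha^\dagger+A_\alpha\Delta^\dagger .
\]
Each $\Delta\in\mathcal H_\alpha$ gives a state of rank at most $r$,
\[
\rho_\alpha(\Delta)=\frac{(A_\alpha+\Delta)(A_\alpha+\Delta)^\dagger}{1+|\Delta|^2}.
\]

\begin{lemma}[Linearization]\label{lem:linear}
For $\Delta\in\mathcal H_\alpha$, we have $\dtr(\rho_\alpha(\Delta),D_\alpha+L_\alpha(\Delta))\le|\Delta|^2$.
\end{lemma}

\begin{proof}
Clearing the denominator gives $\rho_\alpha(\Delta)-D_\alpha-L_\alpha(\Delta)=\Delta\Delta^\dagger-|\Delta|^2\rho_\alpha(\Delta)$. Both terms on the right have trace norm $|\Delta|^2$.
\end{proof}

We give $\mathcal H_\alpha$ orthonormal coordinates $(\zeta,z)$. The vector $z$ lists the entries below the diagonal. The vector $\zeta\in\C^{r-1}$ expresses the diagonal in a \emph{real} orthonormal basis of the hyperplane orthogonal to $(\sqrt{\alpha_i})_{i\le r}$. For $j\le r$ and $i>j$,
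\[
L_\alpha(\Delta)_{ij}=\sqrt{\alpha_j}\,z_{ij},\qquad L_\alpha(\Delta)_{jj}=2\sqrt{\alpha_j}\Re\Delta_{jj},
\]
and the lower right $(d-r)\times(d-r)$ block is zero. Thus $L_\alpha(\Delta)$ depends only on $(\Re\zeta,z)$, and we also write it as $L_\alpha(\Re\zeta,z)$. Comparing covariances shows that
\begin{equation}\label{eq:rep}
\bm G_\alpha\text{ is distributed as }L_\alpha(\bm\xi,\bm z),\qquad\text{for independent }\bm\xi\sim\mathcal N(0,\tfrac14I_{r-1})\text{ and }\bm z\sim\gamma .
\end{equation}

\subsection{The noise matrix}

\begin{lemma}\label{lem:noise}
Let $d\ge2$ and $0<\delta\le1/2$.
\begin{enumerate}
\item[(i)] For $t\ge0$, each of the events $\bm X_\alpha\ge\E\bm X_\alpha+t$ and $\bm X_\alpha\le\E\bm X_\alpha-t$ has probability at most $e^{-t^2}$.
\item[(ii)] For $t>0$ and $\lambda\ge1$, $S(\lambda t)\le S(t)^\lambda$.
\item[(iii)] $\max\{1/12,(1-r/d)^2\}\cdot rd\le\Gamma^2\le rd$.
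\item[(iv)] $\Gamma-1\le q\le\Gamma+\sqrt{\ln(1/\delta)}$. Also $q^2\ge\ln(1/\delta)$ and $q^2\ge rd/60$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By H\"older's inequality, $\frac12\|L_\alpha(\Delta)\|_1\le\|\Delta A_\alpha^\dagger\|_1\le|\Delta|$. So by~\eqref{eq:rep}, $\bm X_\alpha$ is a $1$-Lipschitz function of independent real Gaussians of variance at most $1/2$. Gaussian concentration gives the claim.

(ii) The function $H(s)=\Pr[|\bm g|>s]$ is log-concave on $[0,\infty)$ with $H(0)=1$, so $H(\lambda s)\le H(s)^\lambda$. The S-inequality now gives $\Pr[\bm X_\alpha>\lambda t]\le\Pr[\bm X_\alpha>t]^\lambda$. Take the supremum over $\alpha$.

(iii) The estimate in (i) gives $\E\bm X_\alpha^2\le\E|\bm\xi|^2+\E|\bm z|^2\le rd$. For the lower bound, let $\alpha$ be uniform on $s\le r$ coordinates, with $s<d$, and let $W=I_s\oplus(-I_{d-s})$. The matrix $\frac12(\bm G_\alpha-W\bm G_\alpha W)$ consists of the two off-diagonal blocks of $\bm G_\alpha$. Hence $\bm X_\alpha\ge\|\bm B\|_1/\sqrt s$, where $\bm B$ is a $(d-s)\times s$ matrix of standard complex Gaussians. We have $\E\|\bm B\|_2^2=s(d-s)$ and $\E\|\bm B\|_4^4=s(d-s)d$. By H\"older's inequality,
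\[
\E\|\bm B\|_1\ge\frac{(\E\|\bm B\|_2^2)^{3/2}}{(\E\|\bm B\|_4^4)^{1/2}}=\frac{s(d-s)}{\sqrt d}.
\]
Thus $\Gamma^2\ge(1-s/d)^2sd$. Apply this with $s=r$ if $r<d$, and with $s=\min(r,\lfloor d/2\rfloor)\ge r/3$.

(iv) The first claim follows from (i), since $e^{-1}<1/2$. For $\alpha=(1,0,\dots,0)$, the variable $\bm X_\alpha^2$ is distributed as $\bm T_{d-1}$. So $S(t)\ge e^{-t^2}$ and $q^2\ge\ln(1/\delta)\ge\ln2$. Finally, $rd\le12(q+1)^2\le60q^2$.
\end{proof}

\section{An Anderson inequality for holomorphic polynomials}

Fix positive integers $w_1,\dots,w_m$, and let $R_\theta z=(e^{\ii w_1\theta}z_1,\dots,e^{\ii w_m\theta}z_m)$. We call a set or a function \emph{invariant} if it is preserved by every $R_\theta$.

\begin{proposition}\label{prop:anderson}
Let $K\subseteq\C^m$ be closed, convex and invariant. For every polynomial $f$ and every $b\in\C^m$,
\[
\int_{K+b}|f|^2\dd\gamma\le\gamma(K)\int|f|^2\dd\gamma .
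\]
\end{proposition}

\subsection{Step 1: a Poincar\'e inequality}

Let $\varphi\ge0$ be smooth, convex and invariant. Put $\Phi=|z|^2+\varphi$, and let $\mu$ be the probability measure with density proportional to $e^{-\Phi}$. In this subsection, norms and inner products of functions are those of $L^2(\mu)$. Write $\partial_j=\partial/\partial z_j$ and $\dbar_j=\partial/\partial\bar z_j$. The formal adjoint of $\dbar_j$ is $\dbar_j^*=-\partial_j+(\partial_j\Phi)$. Define
\[
\Box=\sum_jw_j\dbar_j^*\dbar_j,\qquad Q(g,u)=\sum_jw_j\langle\dbar_jg,\dbar_ju\rangle,\qquad Q(g)=Q(g,g).
\]
Then $Q(g,u)=\langle g,\Box u\rangle$ whenever $g$ and $u$ are smooth and one of them has compact support.

Say that $g$ has \emph{charge} $\ell\in\mathbb Z$ if $g\circ R_\theta=e^{-\ii\ell\theta}g$ for all $\theta$. In that case $\dbar_jg$ has charge $\ell-w_j$ and $\Box g$ has charge $\ell$.

\begin{lemma}\label{lem:poincare}
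If $g\in L^2(\mu)$ is smooth and has charge $\ell$, then $Q(g)\ge\ell\|g\|^2$.
\end{lemma}

\begin{proof}
The claim is trivial for $\ell\le0$. Let $\ell\ge1$, and assume the claim for all smaller charges. Let $H_\ell\subseteq L^2(\mu)$ be the closed subspace of functions of charge $\ell$, and let $\mathcal D_\ell=H_\ell\cap C_c^\infty$.

Take $u\in\mathcal D_\ell$. The commutator $[\dbar_j,\dbar_k^*]$ is multiplication by $\dbar_j\partial_k\Phi$. Therefore
\[
\|\Box u\|^2=Q(u,\Box u)=\sum_jw_jQ(\dbar_ju)+\int\sum_{j,k}(\dbar_j\partial_k\Phi)\,(w_k\dbar_ku)\,\overline{(w_j\dbar_ju)}\dd\mu .
\]
Since $\varphi$ is convex, the complex Hessian of $\Phi$ is at least the identity. Applying the induction hypothesis to each $\dbar_ju$ gives
\begin{equation}\label{eq:bochner}
\|\Box u\|^2\ge\sum_jw_j(\ell-w_j)\|\dbar_ju\|^2+\sum_jw_j^2\|\dbar_ju\|^2=\ell\,Q(u).
\end{equation}

Next we show that $\Box\mathcal D_\ell$ is dense in $H_\ell$. Suppose that $h\in H_\ell$ is orthogonal to it. The orthogonal projection onto $H_\ell$ is $u\mapsto\frac1{2\pi}\int_0^{2\pi} e^{\ii\ell\theta}\,u\circ R_\theta\dd\theta$, which preserves $C_c^\infty$ and commutes with $\Box$. So $h$ is orthogonal to all of $\Box C_c^\infty$, that is, $\Box h=0$ as a distribution. The operator $\Box$ is elliptic with smooth coefficients, so $h$ is smooth. For real $\chi\in C_c^\infty$, the product rule gives
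\[
0=\Re Q(\chi^2h,h)=Q(\chi h)-\int\sum_jw_j|\dbar_j\chi|^2|h|^2\dd\mu .
\]
Take $\chi(z)=\chi_0(z/s)$, where $\chi_0=1$ on the unit ball, and let $s\to\infty$. The last integral tends to zero, so $\dbar_jh=0$ for all $j$, and $h$ is entire. Every monomial has charge at most $0$, while $h$ has charge $\ell\ge1$. Hence $h=0$.

Finally, we may assume $Q(g)<\infty$. For $u\in\mathcal D_\ell$, Cauchy--Schwarz and~\eqref{eq:bochner} give
\[
|\langle g,\Box u\rangle|^2=|Q(g,u)|^2\le Q(g)Q(u)\le Q(g)\|\Box u\|^2/\ell .
\]
Letting $\Box u$ tend to $g$ completes the induction.
\end{proof}

\subsection{Step 2: convex sets}

\begin{proof}[Proof of Proposition~\ref{prop:anderson}]
We first show that $\int|f|^2\dd\mu\le\int|f|^2\dd\gamma$ for every $\mu$ as above. Assign to the monomial $z^a$ the degree $\sum_jw_ja_j$. Both measures are invariant, so homogeneous polynomials of different degrees are orthogonal under both. We may therefore assume that $f$ is homogeneous of degree $\ell$, and we induct on $\ell$.

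For $\ell=0$ there is equality. For $\ell\ge1$, the function $\bar f$ has charge $\ell$. Lemma~\ref{lem:poincare} and the induction hypothesis give
\[
\ell\int|f|^2\dd\mu\le\sum_jw_j\int|\partial_jf|^2\dd\mu\le\sum_jw_j\int|\partial_jf|^2\dd\gamma=\ell\int|f|^2\dd\gamma .
\]
The last equality holds because monomials are orthogonal under $\gamma$, with $\int|z^a|^2\dd\gamma=\prod_ja_j!$. We have shown that
\begin{equation}\label{eq:corr}
\int|f|^2e^{-\varphi}\dd\gamma\le\int e^{-\varphi}\dd\gamma\cdot\int|f|^2\dd\gamma .
\end{equation}

We may assume that $K$ is nonempty. Let $\varphi_s$ be the convolution of $s\cdot\operatorname{dist}(\cdot,K)$ with a smooth radial probability density supported in the ball of radius $s^{-2}$. It is nonnegative, smooth, convex and invariant, and $e^{-\varphi_s}\to1_K$ pointwise as $s\to\infty$. Dominated convergence in~\eqref{eq:corr} proves the case $b=0$.

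The case $b=0$ extends to every entire function in $L^2(\gamma)$, because the Taylor series of such a function converges in $L^2(\gamma)$. Applying it to $f(z+b)\exp(-\sum_j\bar b_jz_j-|b|^2/2)$ and changing variables proves the general case.
\end{proof}

\subsection{Step 3: adding real coordinates}

The diagonal of a Hermitian matrix is real and is not moved by our rotations. The next statement accommodates it.

\begin{corollary}\label{cor:hybrid}
Let $K\subseteq\R^{m'}\times\C^m$ be closed, and suppose that each section $K_x=\{z:(x,z)\in K\}$ is convex and invariant. Let $\bm\xi\sim\mathcal N(0,\frac14I_{m'})$ and $\bm z\sim\gamma$ be independent. For every polynomial $f$ on $\C^{m'}\times\C^m$ and every $b\in\C^m$,
\[
\int1[(\Re\zeta,z-b)\in K]\,|f(\zeta,z)|^2\dd\gamma(\zeta,z)\le\sup_{u\in\R^{m'}}\Pr[(u+\bm\xi,\bm z)\in K]\cdot\int|f|^2\dd\gamma .
\]
\end{corollary}

\begin{proof}
We use the standard fact that one coordinate of a heterodyne outcome is distributed as a homodyne outcome plus independent noise. In formulas, let $\nu=\mathcal N(0,\frac14I_{m'})$. For a polynomial $h(\zeta)$, put $\tilde h(u)=\E h(2u+\ii\bm g)$, where $\bm g\sim\mathcal N(0,I_{m'})$. Then
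\begin{equation}\label{eq:homodyne}
\text{the image of }|h|^2\dd\gamma\text{ under }\zeta\mapsto\Re\zeta\text{ is the convolution }(|\tilde h|^2\dd\nu)*\nu .
\end{equation}
To verify this, take $h_1=e^{a\cdot\zeta}$ and $h_2=e^{a'\cdot\zeta}$ with $a,a'\in\R^{m'}$, so that $\tilde h_1=e^{2a\cdot u-|a|^2/2}$. For $s\in\R^{m'}$, Gaussian integration gives
\[
\int e^{s\cdot\Re\zeta}\,h_1\overline{h_2}\dd\gamma=e^{a\cdot a'+s\cdot(a+a')/2+|s|^2/4}=e^{|s|^2/8}\int e^{s\cdot u}\,\tilde h_1\overline{\tilde h_2}\dd\nu .
\]
Differentiating in $a$ and $a'$ at zero extends the equality of the outer terms to monomials, and hence to polynomials. So the two measures in~\eqref{eq:homodyne} have the same Laplace transform.

Now apply~\eqref{eq:homodyne} to $f(\cdot,z)$ for each $z$. The resulting function $\tilde f(u,z)$ is a polynomial in $z$. The integral to be bounded equals
\[
\iint\Big(\int_{K_{u+\xi}+b}|\tilde f(u,z)|^2\dd\gamma(z)\Big)\dd\nu(\xi)\dd\nu(u).
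\]
By Proposition~\ref{prop:anderson}, this is at most
\[
\int\Pr[(u+\bm\xi,\bm z)\in K]\Big(\int|\tilde f(u,z)|^2\dd\gamma(z)\Big)\dd\nu(u).
\]
Comparing total masses in~\eqref{eq:homodyne} gives $\iint|\tilde f|^2\dd\gamma\dd\nu=\int|f|^2\dd\gamma$, which finishes the proof.
\end{proof}

\section{Lower bounds at every spectrum}

\begin{proposition}[The lower bound]\label{prop:lower}
Fix an algorithm using $n$ copies, a spectrum $\alpha\in\Spec_r$, and real numbers $k,\eps,\tau>0$. There is a state $\rho$ of rank at most $r$ on which
\[
\Pr[\dtr(\rho,\widehat{\bm\rho})>\eps]\ge\Pr\big[\bm X_\alpha>\sqrt{n+k}\,(\eps+\tau)\big]-2^{rd}e^{-k\tau/2}.
\]
There is also such a state on which $\E\,\dtr(\rho,\widehat{\bm\rho})\ge\E\bm X_\alpha/\sqrt{n+k}-rd/k$.
\end{proposition}

\begin{proof}
By decreasing $r$, we may assume $\alpha_r>0$. We may also assume that the output is Hermitian, since taking its Hermitian part does not increase the error. We drop the subscript $\alpha$ from $A_\alpha$, $D_\alpha$ and $L_\alpha$, and put $N=n+k$.

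\paragraph{The prior.}
Draw $\bm\Delta\in\mathcal H_\alpha$ with density proportional to
\[
(1+|\Delta|^2)^n\,e^{-N|\Delta|^2},
\]
and run the algorithm on $\rho_\alpha(\bm\Delta)$. Let $m_0\le rd$ be the complex dimension of $\mathcal H_\alpha$. The density of $|\bm\Delta|^2$ at $s>0$ is proportional to
\[
s^{m_0-1}e^{-ks}\cdot\big((1+s)e^{-s}\big)^n .
\]
This is the density of $\bm T_{m_0}/k$ multiplied by a decreasing function. Hence
\begin{equation}\label{eq:radius}
k|\bm\Delta|^2\preceq\bm T_{rd}.
\end{equation}

\paragraph{The posterior.}
The algorithm is a POVM on a finite-dimensional space. It therefore has a positive semidefinite density $M_\sigma$ with respect to a finite measure on outputs $\sigma$, namely its trace. The likelihood of $\sigma$ is
\[
\tr\big(M_\sigma\,\rho_\alpha(\Delta)^{\otimes n}\big)=\frac{\big|M_\sigma^{1/2}(A+\Delta)^{\otimes n}\big|^2}{(1+|\Delta|^2)^n}.
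\]
Each entry of the matrix in the numerator is a polynomial in $\Delta$, and the denominator cancels against the prior. So, given $\widehat{\bm\rho}=\sigma$, the coordinates $(\zeta,z)$ of $\sqrt N\bm\Delta$ follow a finite mixture of probability measures of the form $|f|^2\dd\gamma$, with $f$ a polynomial.

\paragraph{The mass of a ball.}
Fix $\sigma$ and $t\ge 0$, and let $\Sigma=\sqrt N(\sigma-D)$. For $j\le r$ and $i>j$, put $b_{ij}=\Sigma_{ij}/\sqrt{\alpha_j}$. The matrix $B=\Sigma-L(0,b)$ is the direct sum of a diagonal $r\times r$ matrix and a $(d-r)\times(d-r)$ matrix. It therefore commutes with the diagonal unitary $W_\theta$ whose $i$-th entry is $e^{\ii\theta\min(i,r+1)}$. Moreover,
\[
W_\theta L(x,z)W_\theta^\dagger=L(x,R_\theta z)\qquad\text{for the weights }w_{ij}=\min(i,r+1)-j\ge1 .
\]
It follows that $K=\{(x,z):\frac12\|L(x,z)-B\|_1\le t\}$ satisfies the hypotheses of Corollary~\ref{cor:hybrid}.

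Put $\bm Y=\sqrt N\,\dtr(\widehat{\bm\rho},D+L(\bm\Delta))$. Given $\widehat{\bm\rho}=\sigma$, the event $\bm Y\le t$ is the event $(\Re\zeta,z-b)\in K$. Corollary~\ref{cor:hybrid}, equation~\eqref{eq:rep} and Anderson's inequality give
\[
\Pr[\bm Y\le t\mid\widehat{\bm\rho}=\sigma]\le\sup_u\Pr\big[\tfrac12\|\bm G_\alpha+L(u,0)-B\|_1\le t\big]\le\Pr[\bm X_\alpha\le t].
\]
Thus $\bm X_\alpha\preceq\bm Y$. By Lemma~\ref{lem:linear},
\[
\dtr(\rho_\alpha(\bm\Delta),\widehat{\bm\rho})\ge\bm Y/\sqrt N-|\bm\Delta|^2 .
\]
Together with~\eqref{eq:radius}, this proves both claims on average over the prior. Each of them therefore holds for some state.
\end{proof}

\section{A matching algorithm}

\begin{proposition}[The upper bound]\label{prop:upper}
For every real $0<k\le n/3$, there is an algorithm using $n$ copies whose output is a state of rank at most $r$, and which has the following guarantees. For every $\rho$ of rank at most $r$ and all $0<\tau<\eps$,
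\begin{align*}
\Pr[\dtr(\rho,\widehat{\bm\rho})>\eps]&\le S\big(\sqrt{n-2k}\,(\eps-\tau)\big)+4^{rd}e^{-k\tau/40}+e^{-k^2/2n},\\
\E\,\dtr(\rho,\widehat{\bm\rho})&\le\Gamma/\sqrt{n-2k}+40rd/k+e^{-k^2/2n}.
\end{align*}
\end{proposition}

\subsection{Purifications and coherent states}

We identify $\C^d\otimes\C^r$ with $\C^{d\times r}$. A purification of $\rho$ is then a matrix $M$ with $MM^\dagger=\rho$. A \emph{random purification} $\bm M$ is a fixed purification multiplied on the right by a Haar random element of $U(r)$.

\begin{theorem}[{\cite{TWZ25}; see~\cite[Theorem 1.1]{PSTW25}}]\label{thm:purify}
For all $j,d,r$, there is a channel that maps $\rho^{\otimes j}$ to $\E\,|\bm M\rangle\langle\bm M|^{\otimes j}$ for every state $\rho$ on $\C^d$ of rank at most $r$.
\end{theorem}

The \emph{coherent state} $\coh(Y)$ with amplitude $Y\in\C^m$ is the pure state with vector $e^{-|Y|^2/2}\bigoplus_{j\ge0}Y^{\otimes j}/\sqrt{j!}$ in the Fock space $\bigoplus_j\mathrm{Sym}^j(\C^m)$. It is a product state of $m$ modes. We need the following standard facts; see~\cite{Hol11}.
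\begin{itemize}
\item Each unitary $U$ on $\C^m$ induces a unitary that takes $\coh(Y)$ to $\coh(UY)$. In particular, after adding vacuum modes, $\coh(\sqrt{s+t}\,Y)$ can be split into $\coh(\sqrt s\,Y)\otimes\coh(\sqrt t\,Y)$.
\item Mode $j$ has quadratures $\hat x_j,\hat p_j$ with $[\hat x_j,\hat p_j]=\ii/2$. In the state $\coh(Y)$, the observable $\sum_j(s_j\hat x_j+t_j\hat p_j)$ is Gaussian with mean $\sum_j(s_j\Re Y_j+t_j\Im Y_j)$ and variance $\frac14\sum_j(s_j^2+t_j^2)$. Commuting observables of this form can be measured jointly.
\end{itemize}

\begin{lemma}\label{lem:twomode}
For $0\le\theta\le1$, there is a measurement whose outcome on $\coh(Y_1,Y_2)$ is $Y_1+\theta\overline{Y_2}$ plus a standard complex Gaussian.
\end{lemma}

\begin{proof}
Add a third mode in the vacuum state, and put $\theta'=\sqrt{1-\theta^2}$. The observables $\hat x_1+\theta\hat x_2+\theta'\hat x_3$ and $\hat p_1-\theta\hat p_2-\theta'\hat p_3$ commute. By the second fact above, their outcomes are independent Gaussians of variance $1/2$, whose means are the real and imaginary parts of $Y_1+\theta\overline{Y_2}$.
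\end{proof}

The case $\theta=0$ does not use the second mode, and is called \emph{heterodyne detection}.

\subsection{The algorithm and its analysis}

For $\beta\in\Spec_r$ with $\beta_r>0$ and $E\in\C^{d\times r}$, let $F_\beta(E)$ be the lower triangular matrix with entries
\[
F_\beta(E)_{ij}=\begin{cases}\Re E_{jj}&\text{if }i=j,\\ E_{ij}+\sqrt{\beta_i/\beta_j}\;\overline{E_{ji}}&\text{if }j<i\le r,\\ E_{ij}&\text{if }i>r.\end{cases}
\]
The map $F_\beta$ is real-linear and fixes $A_\beta$. Entry by entry, using $\beta_i\le\beta_j$, one checks that
\begin{equation}\label{eq:fold}
L_\beta(F_\beta(E))=L_\beta(E),\qquad|F_\beta(E)|^2\le2|E|^2,\qquad\tr(A_\beta^\dagger F_\beta(E))=\Re\tr(A_\beta^\dagger E).
\end{equation}
Let $\Pi_\beta(Y)=Y-\tr(A_\beta^\dagger Y)A_\beta$ be the projection onto the orthogonal complement of $A_\beta$.

\begin{definition}[The algorithm]
Put $N=n-2k$, so that $N\ge k$.
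\begin{enumerate}
\item Draw $\bm j$ from the Poisson distribution with mean $N+k$. If $\bm j>n$, output a fixed pure state. Otherwise apply Theorem~\ref{thm:purify} to $\bm j$ copies, and regard the result as a state of the Fock space over $\C^{d\times r}$.
\item Split this state into two registers, with squared amplitudes in the ratio $k:N$.
\item Heterodyne every mode of the first register. Normalize the outcome in Frobenius norm, and write its singular value decomposition as $\bm UA_{\bm\beta}\bm V^\dagger$, where $\bm U\in U(d)$, $\bm V\in U(r)$ and $\bm\beta\in\Spec_r$.
\item Apply to the second register the unitary induced by $Y\mapsto\bm U^\dagger Y\bm V$. Measure $\hat x$ on each diagonal mode. For $j<i\le r$, apply Lemma~\ref{lem:twomode} to modes $(i,j)$ and $(j,i)$ with $\theta=\sqrt{\bm\beta_i/\bm\beta_j}$. Heterodyne the modes $(i,j)$ with $i>r$. Collect the outcomes in a lower triangular matrix $\bm O$.
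\item Put $\widehat{\bm\Delta}=\Pi_{\bm\beta}(\bm O)/\sqrt N\in\mathcal H_{\bm\beta}$, and output $\widehat{\bm\rho}=\bm U\rho_{\bm\beta}(\widehat{\bm\Delta})\bm U^\dagger$.
\end{enumerate}
\end{definition}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The Poisson tail bound gives $\Pr[\bm j>n]\le e^{-k^2/2n}$. This accounts for the last term in both claims, so we may analyze the idealized algorithm that always has $\bm j$ copies available.

The law of a random purification $\bm M$ is invariant under a global phase. So the blocks of $\E\coh(\sqrt{N+k}\,\bm M)$ between different particle numbers vanish, and this state is exactly the Poisson mixture prepared in Step~1. We may therefore condition on $\bm M=M$, and assume that the two registers hold $\coh(\sqrt kM)\otimes\coh(\sqrt NM)$.

The outcome in Step~3 is $\sqrt kM+\bm Z$, where $\bm Z$ has independent standard complex Gaussian entries. It has rank $r$ almost surely. Define $\bm E$ by $\bm U^\dagger M\bm V=A_{\bm\beta}+\bm E$. Normalizing a vector at most doubles its distance to a given unit vector, and both $A_{\bm\beta}$ and $A_{\bm\beta}+\bm E$ are unit vectors. Hence
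\begin{equation}\label{eq:pilot}
|\bm E|\le2|\bm Z|/\sqrt k,\qquad\Re\tr(A_{\bm\beta}^\dagger\bm E)=-|\bm E|^2/2 .
\end{equation}

Condition on $\bm Z$, and drop the subscript $\bm\beta$. The measurements in Step~4 act on disjoint sets of modes, so
\[
\bm O=\sqrt N\,(A+F(\bm E))+\bm\Xi .
\]
Here $\bm\Xi$ has independent entries, which are $\mathcal N(0,\frac14)$ on the diagonal and standard complex Gaussians below it. This law does not depend on $\bm Z$, so $|\bm Z|^2+|\bm\Xi|^2\preceq\bm T_{2rd}$. By~\eqref{eq:rep}, the matrix $\bm G=L(\Pi(\bm\Xi))$ is conditionally distributed as the noise matrix of $\bm\beta$.

We have $\widehat{\bm\Delta}=\Pi(F(\bm E))+\Pi(\bm\Xi)/\sqrt N$. Using~\eqref{eq:fold}, \eqref{eq:pilot} and $L(A)=2D$, we obtain
\[
L(\widehat{\bm\Delta})=L(\bm E)+|\bm E|^2D+\bm G/\sqrt N,\qquad|\widehat{\bm\Delta}|^2\le4|\bm E|^2+2|\bm\Xi|^2/N .
\]
The true state satisfies $\bm U^\dagger\rho\bm U=D+L(\bm E)+\bm E\bm E^\dagger$. Lemma~\ref{lem:linear} and the triangle inequality now give
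\[
\dtr(\rho,\widehat{\bm\rho})\le\frac{\|\bm G\|_1}{2\sqrt N}+|\bm E|^2+|\widehat{\bm\Delta}|^2\le\frac{\|\bm G\|_1}{2\sqrt N}+\frac{20}k\big(|\bm Z|^2+|\bm\Xi|^2\big).
\]
Whatever the value of $\bm\beta$, the variable $\frac12\|\bm G\|_1$ has conditional tail at most $S$ and conditional mean at most $\Gamma$. Both claims follow.
\end{proof}

\section{Matching the two bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\kappa=20\sqrt{\eps\ln(1/\eps)},\qquad n_0=q^2/\eps^2,\qquad k=\kappa n_0,\qquad\tau=\kappa\eps .
\]
All inequalities below hold once $\eps$ is smaller than an absolute constant. We have $k\tau=400q^2\ln(1/\eps)$. By Lemma~\ref{lem:noise}(iv), $4^{rd}\le e^{84q^2}$, $e^{-q^2}\le\delta$ and $q^2\ge\ln2$. Therefore
\begin{equation}\label{eq:small}
4^{rd}e^{-k\tau/40}\le\delta\exp\big(-q^2(10\ln(1/\eps)-85)\big)\le\delta\eps^2 .
\end{equation}
For $n\le2n_0$ we have $k^2/2n\ge k\tau/4$, so also $e^{-k^2/2n}\le\delta\eps^2$.

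By the definition of $q$, we have $S((1+\kappa)q)\le\delta<S(q/(1+\kappa))$. Lemma~\ref{lem:noise}(ii) and $\delta\le1/2$ then give
\[
S\big((1+\kappa)^2q\big)\le\delta^{1+\kappa}\le2^{-\kappa}\delta,\qquad
S\big((1+\kappa)^{-2}q\big)>\delta^{1/(1+\kappa)}\ge2^{\kappa/2}\delta .
\]

Suppose that $n\le(1-7\kappa)n_0$. Then $n+k\le(1+\kappa)^{-6}n_0$, so $\sqrt{n+k}\,(\eps+\tau)\le(1+\kappa)^{-2}q$. Apply Proposition~\ref{prop:lower} with an $\alpha$ that nearly attains the supremum in $S$. By~\eqref{eq:small}, every algorithm fails on some state with probability at least $(2^{\kappa/2}-\eps^2)\delta>\delta$.

Suppose instead that $n=\lceil(1+10\kappa)n_0\rceil\le(1+11\kappa)n_0$. Then
\[
\sqrt{n-2k}\,(\eps-\tau)\ge\sqrt{1+8\kappa}\,(1-\kappa)q\ge(1+\kappa)^2q .
\]
The algorithm of Proposition~\ref{prop:upper} fails with probability at most $(2^{-\kappa}+2\eps^2)\delta\le\delta$.
\end{proof}

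\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Now set $\kappa=\eta/10$, $n_0=\Gamma^2/\eps^2$, $k=\kappa n_0$ and $\tau=\kappa\eps$. Then $k\tau=\kappa^2\Gamma^2/\eps\ge rd/(1200c_0)$. For small $c_0$, the three terms $2^{rd}e^{-k\tau/2}$, $4^{rd}e^{-k\tau/40}$ and $e^{-k^2/2n}$ are therefore at most $e^{-rd}$ whenever $n\le3n_0$.

In case (i), we have $\sqrt{n+k}\,(\eps+\tau)\le\sqrt{1-9\kappa}\,(1+\kappa)\Gamma\le(1-\kappa)\Gamma$. Apply Proposition~\ref{prop:lower} with an $\alpha$ that attains $\Gamma$. By Lemma~\ref{lem:noise}(i), the success probability on some state is at most $e^{-\kappa^2\Gamma^2}+e^{-rd}$.

In case (ii), discard copies so that $n=\lceil(1+\eta)n_0\rceil$. Then $\sqrt{n-2k}\,(\eps-\tau)\ge\sqrt{1+8\kappa}\,(1-\kappa)\Gamma\ge(1+\kappa)\Gamma$. By Proposition~\ref{prop:upper} and Lemma~\ref{lem:noise}(i), the failure probability is at most $e^{-\kappa^2\Gamma^2}+2e^{-rd}$. In both cases $\kappa^2\Gamma^2\ge\eta^2rd/1200$.

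For the expected error, use the second claim of each proposition with $k=n(rd/n)^{1/4}\le n/3$. Each of $\Gamma k/n^{3/2}$, $rd/k$ and $e^{-k^2/2n}\le e^{-\sqrt n/2}$ is $O((rd/n)^{3/4})$.
\end{proof}

\section{Evaluating the constant}

In this section we prove Theorem~\ref{thm:constant}. Part (i) is contained in Lemma~\ref{lem:noise}(iii). For the other parts we use the limit law of Gaussian matrices with a variance profile.

\begin{theorem}[\cite{Shl96}; see also \cite{AEK19}]\label{thm:qve}
Let $s:[0,1]^2\to[0,\infty)$ be symmetric, and constant on products of intervals from a finite partition of $[0,1]$. Consider $d\times d$ Hermitian matrices with independent centered Gaussian entries on and below the diagonal, of variance $s(i/d,j/d)/d$. Their expected empirical spectral distributions converge weakly to a compactly supported measure $\mu$. For $y>0$, the equation
\begin{equation}\label{eq:qve}
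\frac1{v(x)}=y+\int_0^1s(x,x')v(x')\dd x'
\end{equation}
has a unique positive solution $v_y$, and $\int_0^1v_y(x)\dd x=\int\frac y{y^2+\lambda^2}\dd\mu(\lambda)$.
\end{theorem}

For a profile $a$, we apply this with $s(x,x')=\max(a(x),a(x'))$ and write $\mu_a$ for the limit.

\subsection{The variational formula}

\begin{lemma}\label{lem:psi}
The minimum in~\eqref{eq:psi} is attained at $v_y$, and
\[
\Psi(a)=\frac12\int|\lambda|\dd\mu_a(\lambda)=\frac1\pi\int_0^\infty\!\!\iint s(x,x')v_y(x)v_y(x')\dd x\dd x'\dd y .
\]
\end{lemma}

\begin{proof}
Fix any partition on which $a$ is piecewise constant. As a function of the finitely many values of $\ln v$, the functional $J_a$ has positive definite Hessian, and its critical point equation is~\eqref{eq:qve}. So $v_y$ is the minimizer. By the implicit function theorem, it depends smoothly on $y$ and on the values of $a$. Consequently
\[
\frac{\mathrm d}{\mathrm dy}J_a(v_y,y)=2\int v_y-\frac2y=\frac{\mathrm d}{\mathrm dy}\int\ln(1+\lambda^2/y^2)\dd\mu_a(\lambda).
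\]
Both differentiated functions tend to zero as $y\to\infty$; for the first, $0\le J_a(v_y,y)\le J_a(1/y,y)=O(y^{-2})$. So they are equal. The first identity now follows from $\int_0^\infty\ln(1+\lambda^2/y^2)\dd y=\pi|\lambda|$.

Multiplying~\eqref{eq:qve} by $v(x)$ and integrating gives
\begin{equation}\label{eq:energy}
\iint s(x,x')v_y(x)v_y(x')\dd x\dd x'=1-y\int v_y=\int\frac{\lambda^2}{y^2+\lambda^2}\dd\mu_a(\lambda).
\end{equation}
Integrating over $y$ gives the second identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}(ii)]
Let $\bm Z$ be a strictly lower triangular $d\times d$ matrix of standard complex Gaussians. For any nonincreasing nonnegative vector $\alpha$, put
\[
\Psi_d(\alpha)=\frac1{2d}\,\E\big\|\bm Z\diag(\alpha)^{1/2}+\diag(\alpha)^{1/2}\bm Z^\dagger\big\|_1,\qquad a_\alpha(x)=d\,\alpha_{\lceil xd\rceil}.
\]
The diagonal of $\bm G_\alpha$ has expected trace norm at most $\sqrt d$. So $|\E\bm X_\alpha/d-\Psi_d(\alpha)|\le d^{-1/2}$ for $\alpha\in\Spec_r$. The trace norm of a matrix is at most the sum of the lengths of its columns, which gives
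\begin{equation}\label{eq:lip}
|\Psi_d(\alpha)-\Psi_d(\beta)|\le\frac1{\sqrt d}\sum_j\big|\sqrt{\alpha_j}-\sqrt{\beta_j}\big|=\big\|\sqrt{a_\alpha}-\sqrt{a_\beta}\big\|_{L^1}.
\end{equation}
For a fixed profile $a$ and $\alpha_i=a(i/d)/d$, we have $\Psi_d(\alpha)\to\Psi(a)$. This follows from Theorem~\ref{thm:qve} and Lemma~\ref{lem:psi}, since the diagonal is negligible and the spectral distributions have bounded second moments.

Suppose that $a$ vanishes on $(p,1]$. The vector $\alpha_i=a(i/d)/d$ has sum at most one. Set its entries beyond the $r$-th to zero, and add all missing mass to $\alpha_1$. The result lies in $\Spec_r$, and by~\eqref{eq:lip} the value of $\Psi_d$ changes by $o(1)$. Hence $\liminf\Gamma/d\ge\sqrt{c(p)}$.

Conversely, take maximizers $\alpha$ along a subsequence that attains $\limsup\Gamma/d$. The functions $\sqrt{a_\alpha}$ are nonincreasing and bounded by $x^{-1/2}$. By Helly's selection theorem and dominated convergence, a further subsequence converges in $L^1$ to some $\sqrt{a_\infty}$. The function $a_\infty$ is nonincreasing, vanishes on $(p,1]$, and has integral at most one. For any $\eta>0$, there is a profile $a\le a_\infty$ with $\|\sqrt a-\sqrt{a_\infty}\|_{L^1}\le\eta$. By~\eqref{eq:lip}, $\limsup\Gamma/d\le\Psi(a)+\eta\le\sqrt{c(p)}+\eta$.
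\end{proof}

\subsection{Large ranks}

Let $e_h=h^{-1}1_{[0,h]}$. Up to its values at finitely many points, every profile is a finite sum $\sum_l\omega_le_{h_l}$ with $\omega_l\ge0$ and $\sum_l\omega_l\le1$. Since $\max(a(x),a(x'))=a(\min(x,x'))$, the first term of $J_a(v,y)$ is linear in $a$. It equals $\sum_l\omega_l\,g_v(h_l)$, where
\[
g_v(h)=\frac{W(0)^2-W(h)^2}h,\qquad W(h)=\int_h^1v(x)\dd x .
\]

\begin{proof}[Proof of Theorem~\ref{thm:constant}(iii)]
Throughout this proof, $v_y$ is the solution of~\eqref{eq:qve} for the profile $e_{1/2}$. Its values $b_1$ and $b_2$ on the two halves of $[0,1]$ satisfy $1/b_1=y+b_1+b_2$ and $1/b_2=y+b_1$. With a parameter $t\in(0,\infty)$ and $u=1/(1+t^2)$, the solution is
\[
b_1=tu,\qquad b_2=t,\qquad y=u/t,\qquad|\mathrm dy/\mathrm dt|=(3-2u)u/t^2 .
\]
The integrals $\int_0^\infty u^j\dd t$ for $j=1,2,3,4$ are $\frac\pi2,\frac\pi4,\frac{3\pi}{16},\frac{5\pi}{32}$. Therefore
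\[
\int_0^\infty b_1^2\dd y=\frac\pi4,\qquad\int_0^\infty b_1b_2\dd y=\frac{3\pi}8,\qquad\int_0^\infty b_2^2\dd y=\pi .
\]
Substituting these values gives
\[
\int_0^\infty g_{v_y}(h)\dd y=\begin{cases}\pi(5/8-h/4)&\text{if }h\le1/2,\\ \pi(2-h-1/(2h))&\text{if }h\ge1/2.\end{cases}
\]
This is at most $5\pi/8$ for every $h$, and it equals $\pi/2$ at $h=1/2$. By Lemma~\ref{lem:psi}, $\Psi(e_{1/2})=1/2$, which proves the lower bound.

It also follows that $\int_0^\infty J_{e_{1/2}}(v_y,y)\dd y=\pi$, so the second term of $J$ contributes $\pi/2$ to this integral. Now let $a$ be any profile and let $\lambda>0$. At height $y$, use $\lambda v_{\lambda y}$ as a test function in~\eqref{eq:psi}. A change of variables gives
\[
2\pi\Psi(a)\le\lambda\cdot\frac{5\pi}8+\frac1\lambda\cdot\frac\pi2 .
\]
The choice $\lambda=2/\sqrt5$ yields $\Psi(a)\le\sqrt5/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}(iv)]
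Let $v$ solve~\eqref{eq:qve} for an arbitrary profile $a$ and some $y>0$. We have $a(x')\le s(x,x')\le a(x)+a(x')$. So~\eqref{eq:energy} and~\eqref{eq:qve} give, for every $x$,
\[
1\le yW(0)+2W(0)\int av\le2W(0)\Big(y+\int av\Big)\le\frac{2W(0)}{v(x)} .
\]
Thus $v\le2W(0)$ and $W(h)\le2(1-h)W(0)$. Away from the jumps of $v$, it follows that
\[
h^2g_v'(h)=2hv(h)W(h)+W(h)^2-W(0)^2\le(3-4h^2)W(0)^2 .
\]
Hence $g_v$ is nonincreasing on $[p_*,1]$, where $p_*=\sqrt3/2$.

Given a profile $a_0=\sum_l\omega_le_{h_l}$, put $a_1=\sum_l\omega_le_{\min(h_l,p_*)}$ and $a_t=(1-t)a_0+ta_1$. Fix $y$, and let $v$ be the minimizer for $a_t$. Since $v$ is a critical point and depends smoothly on $t$,
\[
\frac{\mathrm d}{\mathrm dt}\min_{v'}J_{a_t}(v',y)=\sum_l\omega_l\big(g_v(\min(h_l,p_*))-g_v(h_l)\big)\ge0 .
\]
Integrating over $t$ and $y$ gives $\Psi(a_1)\ge\Psi(a_0)$. The profile $a_1$ vanishes on $(p_*,1]$, so $c(p_*)\ge c(1)$. Since $c$ is nondecreasing, it is constant on $[p_*,1]$.
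\end{proof}

\end{document}
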